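# How Many Subgradients Does a Demand Side Platform Need? Nearly Tight Bounds for Many Comparable Campaigns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lobos, Grigas, Wen and Lee plan the bids and allocations of a Demand-Side Platform (DSP) by minimizing a convex dual function with a subgradient method. We study how far this scheme can be improved by methods that use the same subgradient routine, for hard budgets and counting only calls to the routine. Suppose that campaign $k$, one of $K$, could spend at most $a_k$ by winning everything it targets, and let $A=\sum_k a_k$. For equal $a_k$ and $K\ge16T$, every randomized method with $T$ calls has worst-case dual error $\Omega(A/T)$, under first or second price auctions. It loses profit of the same order if it sets bids one impression type at a time. The projected subgradient method, started from zero dual variables with nonincreasing steps, can lose $\Omega(A/\sqrt T)$. We nearly match the first bound by a method with expected dual error $O(A\sqrt{1+\log(KT)}/T)$ for arbitrary continuous auctions, and the same profit loss when marginal costs are increasing. This method solves auxiliary convex programs that are exponentially large in general.

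## 1 Introduction

A demand-side platform buys advertising impressions in real-time auctions on behalf of many campaigns. The campaigns compete for the same impressions and have limited budgets. The platform coordinates them with one multiplier per campaign, which scales what an impression is worth to that campaign.

Lobos, Grigas, Wen and Lee [1] justify this practice for a wide range of auctions. They construct a convex dual problem in the multipliers and show that there is no duality gap when marginal costs are increasing. Their scheme has two phases. The first minimizes the dual with a subgradient method. The second turns the multipliers into bids and optimizes the allocation.

A subgradient in this scheme is, up to the known budgets, the vector of amounts the campaigns would spend under given multipliers. Obtaining it takes a pass over all impression types, a run of a simulator, or a period of live traffic. The standard analysis gives an error of order $A/\sqrt T$ after $T$ subgradients, where $A$ is the total amount the campaigns could spend if each won everything it targets. The dual is nonsmooth even for smooth auctions, because campaigns tie for impressions, so one might expect this rate to be optimal.

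In this paper we show that, with hard budgets and many comparable campaigns, the optimal rate is $A/T$ up to the square root of a logarithm. No method that sees the instance through these subgradients does better (Theorem 4.1). The projected subgradient method, started from zero dual variables with nonincreasing steps, stays at $A/\sqrt T$ (Proposition 4.2). A method that learns a model of the impression supply while it optimizes nearly attains the lower bound, at a large computational cost (Theorem 5.1). Thus the number of subgradients can be reduced almost quadratically, and no further. Under the condition of [1], the same rates hold for profit when bids are set type by type.

We review the closest works and those whose ideas we use. The rate $T^{-1/2}$ is noted for the DSP dual in [2] and is also that of dual mirror descent in online allocation [3]. Cutting plane methods reach high accuracy with a number of calls nearly linear in the dimension, and Paes Leme and Wong [4] use them to compute market prices from aggregate demand. Our upper bound depends on the dimension only through a logarithm. Smoothing [5] gives $1/T$ rates but needs a different oracle. For general Lipschitz convex functions on a high-dimensional Euclidean ball, $T^{-1/2}$ is optimal [6], and Theorem 4.1 builds on the maximum-of-coordinates function used there. Recent papers study mismatched geometries [7, 8], and [8] obtains nearly $1/T$ on the $\ell_1$ ball. Our domain is a cube, and our gain comes from the form of the objective.

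Our method combines optimistic mirror descent with a learned predictor [9], exponentiated gradient regression [10], and randomized smoothing [11]. Online learning of a model also drives the quasi-Newton method of [12] for smooth problems. We borrow multiscale entropy from [13] and an exponential supermartingale argument from bandit analysis [14]. Convexity of cost in the winning probability is developed in [15].

Sections 2 and 3 set up the model. Section 4 states the lower bounds, and Section 5 presents the matching scheme and some open questions. Section 6 contains the proofs.

## 2 Model Foundations

**Impression Types and Campaigns.** There are finitely many impression types $i$ and $K$ campaigns $k$.

- $s_i$ is the supply of type $i$, and $m_k$ is the budget of campaign $k$.
- $r_{ik}\ge0$ is the expected charge to campaign $k$ for one impression of type $i$, that is, its price per click times the click-through rate. It is zero if $k$ does not target $i$.
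- The *reach* $a_k>0$ is a known upper bound on $\sum_i r_{ik}s_i$. We write $A=\sum_ka_k$.

**Auction Modeling.** A bid $b\in[0,\bar b_i]$ wins with probability $\rho_i(b)$ and then costs $\beta_i(b)\in[0,b]$ in expectation. Throughout, both functions are continuous and nondecreasing. For $z\ge0$ let

$$h_i(z,b)=(z-\beta_i(b))\rho_i(b),\qquad H_i(z)=\big[\max_b h_i(z,b)\big]_+ .$$

The function $H_i$ is convex, has slopes in $[0,1]$, and vanishes at $0$.

We say that *marginal costs are increasing* if the hypothesis of [1, Theorem 5.1] holds: $\rho_i$ and $\beta_i$ are differentiable, $\rho_i'>0$, and $(\rho_i\beta_i)'/\rho_i'$ is strictly increasing. This ratio is the derivative of the expected payment with respect to the winning probability. Hence the payment is a convex function of that probability.

An auction is *$\gamma$-uniform* if it is second price against a bid uniform on $[0,\gamma]$, or first price against a bid uniform on $[0,\gamma/2]$. In each case $\bar b_i$ is the top of the interval. Winning with probability $p\in[0,1]$ then costs $\gamma p^2/2$. So marginal costs are increasing, and the best bid for value $z$ wins with probability $H_i'(z)=\min\{1,z/\gamma\}$.

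**Additional Notation.** Logarithms are natural. Let $\mathrm{kl}(x,y)=x\log(x/y)-x+y$, with $\mathrm{kl}(0,y)=y$. This function is nonnegative, jointly convex and positively homogeneous, hence subadditive. Its second derivative in $x$ is $1/x$, so

$$\mathrm{kl}(x,y)\ge (x-y)^2/(2a)\qquad\text{for }x,y\in[0,a].\tag{1}$$

## 3 Optimization Formulation and Oracle Model

The DSP assigns a fraction $x_{ik}\ge0$ of type $i$ to campaign $k$, with $\sum_kx_{ik}\le1$, and bids $b_{ik}$ on it. The spending of campaign $k$ and the payment to the exchanges are

$$v_k=\sum_i r_{ik}s_ix_{ik}\rho_i(b_{ik}),\qquad C=\sum_{i,k}s_ix_{ik}\rho_i(b_{ik})\beta_i(b_{ik}).$$

Let $F(\mathbf b)$ be the largest profit $\sum_kv_k-C$ over allocations with $v\le m$, and let $F^*=\sup_{\mathbf b}F(\mathbf b)$.

We write the dual variables $\lambda$ of [1] as multipliers $\mu=\mathbf 1-\lambda$. The dual function is

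$$Q(\mu)=\Psi(\mu)+P(\mu),\qquad \Psi(\mu)=\sum_is_iH_i\big(\max_kr_{ik}\mu_k\big),\qquad P(\mu)=\sum_km_k(1-\mu_k).$$

Its minimum $Q^*$ over the cube $[0,1]^K$ satisfies $Q^*\ge F^*$.

Given $\mu\ge0$, Algorithms 1 and 2 of [1] assign each type to a campaign that maximizes $r_{ik}\mu_k$. They place a best bid for that value, or abstain if no bid has positive surplus. Let $v(\mu)$ and $C(\mu)$ be the resulting spending and payment. Then $0\le v_k(\mu)\le a_k$, and

$$\Psi(\mu')\ge\langle v(\mu),\mu'\rangle-C(\mu)\quad\text{for all }\mu'\ge0,\ \text{ with equality at }\mu'=\mu.\tag{2}$$

Thus $v(\mu)$ is a subgradient of $\Psi$. An *exact call* at $\mu$ returns $v(\mu)$ and $Q(\mu)$.

**Definition 3.1.** A *method with $T$ calls* knows $m$ and $a$. It makes $T$ adaptive, possibly random, calls and outputs $\hat\mu\in[0,1]^K$. It then sets the bids $\hat b_{ik}$ of each type $i$ using only its transcript (calls, answers and random bits) and the data of that type. Its *dual error* is $Q(\hat\mu)-Q^*$ and its *profit loss* is $F^*-F(\hat{\mathbf b})$.

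The scheme of [1] is such a method, with $\hat b_{ik}\in\arg\max_bh_i(r_{ik}\hat\mu_k,b)$. As in that scheme, the final allocation is optimized with full knowledge of the instance. Some restriction on the bids is necessary, since otherwise the second phase could solve the whole problem.

We also consider *noisy calls*. These return only a vector $y\ge0$ which, given the past and the query, has mean $v(\mu)$ and satisfies $\sum_k\operatorname{Var}(y_k)/a_k\le V$ for a known $V$. The main example is *click noise*: with prices per click $q_k$, the counts $y_k/q_k$ are independent Poisson variables. Then $V=\sum_kq_k$ is valid.

## 4 Lower Bound Results

Every instance in this section uses uniform auctions only. It therefore satisfies the hypothesis of [1, Theorem 5.1], and each of its auctions may be taken to be first price or second price.

**Theorem 4.1.** *Let $a_1\ge\dots\ge a_K>0$ and $T\ge1$, and let ties go to the campaign of smallest index. There is a distribution over instances with these reaches on which every method with $T$ exact calls has expected dual error and expected profit loss at least*

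$$\frac1{1280\,T}\sum_{k\ge8T}a_k .$$

*The instances share their targeting graph, supplies, budgets and auctions. Only the values $r_{ik}$ differ.*

If the $8T$ largest campaigns hold at most half of the total reach, the bound is at least $A/(2560\,T)$. This is the case for equal reaches and $K\ge16T$. The basic subgradient method falls well short of this rate.

**Proposition 4.2.** *Let $K$ be even, let the reaches be equal, and let $T\ge1$. There is an instance with the following property. Start at $\mu^1=\mathbf 1$, and let $\mu^{t+1}$ be the projection of $\mu^t-\eta_t(v(\mu^t)-m)$ on the cube, for any steps $\eta_1\ge\dots\ge\eta_T\ge0$ and any tie-breaking. Let $\hat\mu$ be any convex combination of the iterates, and set the bids as in [1]. Then the dual error and the profit loss are at least $A/(15360\sqrt T)$.*

With click noise a term of order $T^{-1/2}$ is unavoidable. It is smaller than $A/\sqrt T$ by the square root of the number of clicks a campaign can reach.

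**Proposition 4.3.** *Suppose all campaigns have reach $a$ and price per click $q\le aT$, and put $V=Kq$. There is a distribution over instances on which every method with $T$ calls under click noise has expected dual error and expected profit loss at least $\sqrt{AV/T}/1024$.*

## 5 A Matching Dual Scheme

Whatever the auctions are, $\Psi$ is a mixture of simple functions, each describing one impression sold at a fixed price. The scheme keeps a model of this mixture, optimizes the model, and corrects for the difference between predicted and observed spending. An impression that many campaigns want takes long to describe, but it also contributes proportionally more to $A$. For this reason the squared prediction errors sum to only $A$ times a logarithm when calls are exact.

Set

$$\sigma=\frac1{2T},\quad N=8KT^2,\quad J=4KN^2,\quad \Lambda=8+4\log(KT),\quad \eta=\sqrt{\frac{A}{8(A\Lambda+TV)}},$$

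with $V=0$ for exact calls. Note that $2+\log J\le\Lambda$ and $\eta\le1/2$.

An *atom* is a vector $\alpha=(\alpha_0,\dots,\alpha_K)$ with entries in $\{0,1/N,\dots,1\}$ and $\max_{k\ge1}\alpha_k=1$. Let $|\alpha|$ count the nonzero entries among $\alpha_1,\dots,\alpha_K$. For weights $w$ on the atoms define

$$\psi_\alpha(\mu)=\big[\max_{k\ge1}\alpha_k\mu_k-\alpha_0\big]_+,\qquad \Psi_w=\sum_\alpha w_\alpha\psi_\alpha,\qquad W=\Big\{w\ge0:\sum_\alpha w_\alpha\alpha_k\le a_k\ \ \forall k\ge1\Big\}.$$

Each $w\in W$ has total mass at most $A$, and $0\le\partial_k\Psi_w\le a_k$. For $\xi$ uniform on the cube put

$$\Phi_w(\mu)=\frac{\mathbb E\,\Psi_w((1-\sigma)\mu+\sigma\xi)}{1-\sigma}.$$

This function is convex and differentiable, with gradient $\mathbb E\,\nabla\Psi_w((1-\sigma)\mu+\sigma\xi)$.

For $\tau\in(0,1]$, let $\alpha^\tau$ be the atom obtained by zeroing every entry $\alpha_k<\tau$ with $k\ge1$. Let $w^\tau$ be the image of $w$ under this map. We use two Bregman divergences and a family of inner products:

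$$B(w,w')=\int_0^1\sum_\alpha \mathrm{kl}(w^\tau_\alpha,w'^{\,\tau}_\alpha)\,d\tau,\qquad D(\mu,z)=\sum_ka_k\,\mathrm{kl}(\mu_k,z_k),\qquad \langle e,g\rangle_\zeta=\sum_k\frac{\zeta_ke_kg_k}{a_k}.$$

Let $\|e\|_\zeta^2=\langle e,e\rangle_\zeta$, and let the prior $w_0$ give weight $AJ^{-|\alpha|}$ to the atom $\alpha$.

> **Algorithm 1: Dual minimization with a learned supply model**
>
> Set $z_1=\mathbf 1$ and $w_1=\arg\min_{w\in W}B(w,w_0)$. For $t=1,\dots,T$:
>
> 1. Set $\mu_t=\arg\min_{\mu\in[0,1]^K}\{\eta\Phi_{w_t}(\mu)+\eta P(\mu)+D(\mu,z_t)\}$.
> 2. Draw $\xi_t$ uniformly from the cube and make a call at $\zeta_t=(1-\sigma)\mu_t+\sigma\xi_t$. Let $y_t$ be the reported spending, and set $e_t=\nabla\Psi_{w_t}(\zeta_t)-y_t$.
> 3. Set $z_{t+1,k}=\mu_{tk}/(1-\eta e_{tk}/a_k)$ for every $k$.
> 4. Set $w_{t+1}=\arg\min_{w\in W}\{\langle e_t,\nabla\Psi_w(\zeta_t)\rangle_{\zeta_t}+B(w,w_t)\}$.
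>
> **Output:** $\hat\mu=\frac1T\sum_t\mu_t$.

When marginal costs are increasing, we set the bids by averaging winning probabilities. Let $\zeta=(1-\sigma)\mu_t+\sigma\xi$, with a fresh uniform $t$ and $\xi$. Let $x_{ik}(\zeta)$ and $b_{ik}(\zeta)$ be the allocation and bid of Section 3. Put $\bar x_{ik}=\mathbb E_\zeta\,x_{ik}(\zeta)$ and choose $\hat b_{ik}$ so that

$$\bar x_{ik}\,\rho_i(\hat b_{ik})=\mathbb E_\zeta\big[x_{ik}(\zeta)\rho_i(b_{ik}(\zeta))\big].\tag{3}$$

This uses only the iterates and the data of type $i$, as Definition 3.1 requires.

**Theorem 5.1.** *For arbitrary continuous auctions, Algorithm 1 satisfies*

$$\mathbb E\,Q(\hat\mu)-Q^*\le\frac{12A\sqrt\Lambda}{T}+12\sqrt{\frac{AV}{T}}.$$

*If marginal costs are increasing and the bids are given by (3), the same bound holds for $\mathbb E[Q(\hat\mu)-F(\hat{\mathbf b})]$, and hence for the expected profit loss.*

**Consequences of Theorems 4.1 and 5.1**

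1. Suppose calls are exact and the $8T$ largest campaigns hold at most half of the reach. Then the best worst-case dual error lies between $A/(2560\,T)$ and $12A\sqrt\Lambda/T$. So does the best worst-case profit loss under increasing marginal costs.
2. For equal reaches and small $\varepsilon$, the number of exact calls needed for dual error $\varepsilon A$ is $\min\{K,1/\varepsilon\}$ up to logarithmic factors. For the term $K$, fix $\mu_k=1$ whenever $m_k>a_k$. Then $Q$ varies by at most $A$, and the center of gravity method [6] needs $O(K\log(1/\varepsilon))$ calls.
3. In the setting of Proposition 4.3 with $K\ge16T$, the best dual error is of order $A/T+\sqrt{AV/T}$, up to the factor $\sqrt\Lambda$. Theorem 4.1 applies because a method with exact calls can simulate click noise.
4. The proof of the dual bound uses only that $P$ is known, convex and continuous on the cube. It therefore covers any utility function of [1] whose conjugate has these properties on a box $[0,L]^K$ containing optimal multipliers. Rescaling the box multiplies the bound by $L$.

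Theorem 5.1 bounds calls and not running time, and the number of atoms is exponential in $K$. If each type is known to be targeted by at most $d$ campaigns, one may keep only the atoms with $|\alpha|\le d$. The proof is unchanged, and Step 4 then has at most $J^d$ variables.

We close with three directions for future work. We do not know whether the factor $\sqrt\Lambda$ is necessary, or whether the rate can be reached in polynomial time for unbounded $d$. Also, Theorem 4.1 uses types targeted by $8T$ campaigns, so a faster rate may be possible for constant $d$.

## 6 Proofs of the Theorems and Propositions

The lower bounds share one lemma. It uses $F^*=Q^*$ under increasing marginal costs. This is shown in [1], and it also follows from Theorem 5.1, whose proof is independent of the lower bounds.

A *probe* of campaign $k$ is a type targeted only by $k$, with $r_{ik}=1$ and a $1$-uniform auction. A probe of supply $\Delta_k$ contributes $\Delta_k\mu_k^2/2$ to $Q$ on the cube. Let $\hat p_k$ be the winning probability of the method's bid on it.

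**Lemma 6.1.** *Suppose marginal costs are increasing and $\mu^*$ minimizes $Q$ on the cube. Let $S$ be a set of campaigns that have probes and satisfy $\mu_k^*\ge1/8$. If $|\hat\mu_k-\mu_k^*|\ge1/8$ for all $k\in S$, the dual error is at least $\sum_{k\in S}\Delta_k/128$. If $|\hat p_k-\mu^*_k|\ge1/8$ for all $k\in S$, so is the profit loss.*

*Proof.* The function $Q(\mu)-\sum_{k\in S}\Delta_k\mu_k^2/2$ is convex on the cube. Hence $Q(\hat\mu)-Q^*\ge\sum_{k\in S}\Delta_k(\hat\mu_k-\mu^*_k)^2/2$, which gives the first claim.

For the second, take a feasible allocation and add $\sum_k(1-\mu_k^*)(m_k-v_k)\ge0$ to its profit. The result is

$$\sum_is_i\sum_kx_{ik}\,h_i(r_{ik}\mu_k^*,\hat b_{ik})+P(\mu^*).$$

The term of each type is at most its term in $Q(\mu^*)=F^*$. For the probe of $k\in S$, the term is $\Delta_kx_{ik}\big((\mu_k^*)^2-(\hat p_k-\mu_k^*)^2\big)/2$. It falls short of $\Delta_k(\mu_k^*)^2/2$ by at least

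$$\tfrac12\Delta_k\min\{(\mu_k^*)^2,(\hat p_k-\mu_k^*)^2\}\ge\Delta_k/128.\qquad\square$$

Below, the *estimate* for $k$ means $\hat\mu_k$ when we bound the dual error and $\hat p_k$ when we bound the profit loss. It *misses* if it is at least $1/8$ away from $\mu_k^*$. Every number is at least $1/8$ away from one of $1/8$ and $1/2$.

### 6.1 Proof of Theorem 4.1

Split the campaigns into consecutive blocks of $8T$. Campaigns left over target nothing. In block $j$ put $\Delta=2a_{8Tj}/(5T)$, and give each campaign a probe of supply $\Delta$ and a budget of $\Delta/2$.

Add one type shared by the block, with supply $3T\Delta/2$ and a $\frac1{16}$-uniform auction. Group the block into $4T$ pairs. In each pair an independent fair coin makes one campaign *strong* and the other *weak*. On the shared type, strong campaigns have $r_{ik}=1$ and weak ones have $r_{ik}=1/8$. The reaches are respected, since $\Delta(1+3T/2)\le a_{8Tj}$.

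Let $\mu^*_k=1/8$ for strong campaigns, $1/2$ for weak ones, and $1$ for those left over. At $\mu^*$ the strong campaigns of a block tie for its shared type at value $1/8$, above the weak value $1/16$, and they win all of it. Splitting it equally gives a subgradient of $\Psi$ in which a strong campaign spends $3\Delta/8+\Delta/8$ and a weak one spends $\Delta/2$. These amounts equal the budgets, so $\mu^*$ minimizes $Q$.

We now bound what the calls reveal. For a call at $\mu$, scan each block in decreasing order of $\mu_k$, breaking ties by index. Reveal the coin of every campaign met, and stop at the first strong one. The shared type can only go to this campaign or to the first campaign of the scan. The answer to the call is therefore determined by the revealed coins.

Given the method's random bits and all coins revealed so far, the remaining coins are independent and fair. So each newly revealed coin ends its scan with probability $1/2$, and a call reveals at most two new coins per block in expectation. After $T$ calls, at least $2T$ pairs of each block are unrevealed in expectation.

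The probes do not depend on the coins. Hence all estimates are determined by the random bits and the revealed coins, and each campaign of an unrevealed pair is missed with probability at least $1/2$. By Lemma 6.1, block $j$ contributes at least

$$4T\cdot\frac12\cdot\frac\Delta{128}=\frac{a_{8Tj}}{160}$$

to the expected error. Since the reaches are sorted, $\sum_ja_{8Tj}\ge\frac1{8T}\sum_{k\ge8T}a_k$, which completes the proof. $\square$

### 6.2 Proof of Proposition 4.2

The iteration decouples over disjoint copies of an instance. Scaling supplies and budgets only rescales the steps and the errors. So we may take $K=2$ and $a_1=a_2=3$.

Put $\delta=1/(5\sqrt T)$. There are three shared types with supply $1$ and $\frac1{16}$-uniform auctions. Their vectors $(r_{i1},r_{i2})$ are $(1,1)$, $(1,1-\delta)$ and $(1-\delta,1)$. Each campaign has a probe of supply $\delta/4$ and a budget of $3/2+\delta/32$. At $\mu^*=(1/8,1/8)$, splitting the first type equally spends both budgets exactly. So $\mu^*$ is optimal.

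Let $d_t=[1-\mu_1^t-\mu_2^t]_+$. We show by induction that $d_t\le1/2$ for $t\le T+1$. While this holds, the larger multiplier is at least $1/4$, so all shared impressions are won.

Call step $t$ *lopsided* if one campaign receives all three shared types, and *split* otherwise. Let $g=v(\mu^t)-m$. The shared types yield total spending $3-\delta$ in a lopsided step and $3$ in a split step, and the probes yield at most $\delta/2$. So $g_1+g_2\le-\delta/2$ in the first case and $g_1+g_2\le\delta/2$ in the second. The projection either leaves some coordinate equal to $1$ or decreases no coordinate. Therefore

$$d_{t+1}\le[d_t+\eta_t(g_1+g_2)]_+ .$$

Consider a split step, and say that campaign 1 receives two shared types. Then $\mu_1^t\ge\mu_2^t\ge(1-\delta)\mu_1^t$, $g_1\ge1/3$ and $g_2\le-1/3$. This has two consequences.

- If $\eta_t\ge3$, then $\mu_2^{t+1}=1$ and $d_{t+1}=0$. So in all cases $d_{t+1}\le d_t+\min\{\eta_t,3\}\delta/2$.
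- If $\eta_t\ge6\delta$, then $\mu_1^{t+1}\le[\mu_1^t-2\delta]_+<(1-\delta)^2\mu_1^t\le(1-\delta)\mu_2^{t+1}$. So the next step is lopsided.

The steps with $\eta_t\ge6\delta$ form an initial segment. Within it, a split step $t\ge2$ is preceded by a lopsided one. Since $\eta_{t-1}\ge\eta_t$, we get

$$d_{t+1}\le[d_{t-1}-\eta_{t-1}\delta/2]_++\min\{\eta_t,3\}\delta/2\le\max\{d_{t-1},3\delta/2\}.$$

Lopsided steps do not increase $d_t$, and $d_1=0$. Thus $d_{t+1}\le3\delta/2$ throughout the segment. Each later step adds at most $3\delta^2$. Hence $d_t\le3\delta/2+3T\delta^2<1/2$, which completes the induction.

It follows that some $\hat\mu_k$ is at least $1/4$, and the bids of [1] have $\hat p_k=\hat\mu_k$. Lemma 6.1 gives errors of at least $\delta/512=A/(15360\sqrt T)$. $\square$

### 6.3 Proof of Proposition 4.3

Choose the unit of money so that $q\ge1$. Put $s=a/3$ and $\Delta=\frac13\sqrt{qa/T}\le s$. Each campaign has a probe of supply $\Delta$ and a budget of $s+\Delta/2$. It also has a private type with $r_{ik}=1$ and a $\frac1{16}$-uniform auction. An independent fair coin sets the supply of this type to $s$ or $s+3\Delta/8$. The optimal multiplier is $1/2$ or $1/8$ respectively, and the reach is respected.

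Fix $k$ and all other coins. In a call where the private type of $k$ is won with probability $p$, the two possible mean click counts are at least $sp/q$ and differ by $3\Delta p/(8q)$. The relative entropy between Poisson laws with means $x$ and $y$ is $\mathrm{kl}(x,y)\le(x-y)^2/y$. Here this is at most $9\Delta^2/(64qs)=3/(64T)$.

By the chain rule and Pinsker's inequality, the two laws of the transcript are within total variation $1/4$. So the estimate for $k$ misses with probability at least $3/8$. Lemma 6.1 gives expected errors of at least $\frac38K\Delta/128=\sqrt{AV/T}/1024$. $\square$

### 6.4 Proof of Theorem 5.1

We first show that some model $w^*$ is accurate and close to the prior (Lemma 6.2), and that $B$ controls predicted spending (Lemma 6.3). These facts bound the prediction errors (Lemma 6.4), which in turn bound the regret of the multipliers (Lemma 6.5).

We use the three-point inequality [16]. Let $\mathcal D$ be a Bregman divergence and $\varphi$ a convex function. If $x^+$ minimizes $\varphi+\mathcal D(\cdot,x)$ over a convex set, and the generator of $\mathcal D$ is differentiable at $x$ and $x^+$, then every $y$ in the set satisfies

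$$\varphi(x^+)-\varphi(y)\le \mathcal D(y,x)-\mathcal D(y,x^+)-\mathcal D(x^+,x).\tag{4}$$

It applies to Algorithm 1 because all iterates are strictly positive. Indeed, $x\log x$ has slope $-\infty$ at zero, $w^\tau=w$ for $\tau\le1/N$, and $\eta e_{tk}/a_k\le1/2$ because $y_t\ge0$.

Almost surely, $\Psi$ and all $\psi_\alpha$ are differentiable at $\zeta_t$, so $v(\zeta_t)=\nabla\Psi(\zeta_t)$. We write $\mathbb E_t$ for expectation given everything before $\xi_t$ is drawn.

**Lemma 6.2.** *There is $w^*\in W$ such that $B(w^*,w_1)\le A(1+\log J)$ and, for all $t$,*

$$\mathbb E_t\|\nabla\Psi_{w^*}(\zeta_t)-\nabla\Psi(\zeta_t)\|_{\zeta_t}^2\le A/T .$$

*Proof.* The properties of $H_i$ in Section 2 give $H_i(z)=\int[z-c]_+\,d\nu_i(c)$ for a measure $\nu_i$ on $[0,\infty)$ of mass at most $1$. Let $\bar r_i=\max_kr_{ik}$, which we may assume positive. The term of type $i$ in $\Psi$ is

$$s_i\bar r_i\int\Big[\max_k\frac{r_{ik}}{\bar r_i}\mu_k-\frac c{\bar r_i}\Big]_+d\nu_i(c).$$

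Values $c>\bar r_i$ contribute nothing on the cube. So $\Psi=\int\psi_\alpha\,d\omega(\alpha)$ there, for a measure $\omega$ on vectors $\alpha\in[0,1]^{K+1}$ with $\max_{k\ge1}\alpha_k=1$. It satisfies $\int\alpha_k\,d\omega\le a_k$ for $k\ge1$, and hence has mass at most $A$.

Round all entries of $\alpha$ down to multiples of $1/N$, and let $w^*$ be the image of $\omega$. Then $w^*\in W$, and $|\Psi-\Psi_{w^*}|\le A/N$ on the cube.

Fix all coordinates of $\zeta_t$ except the $k$-th, which is uniform on an interval of length $\sigma$. Let $f$ and $\tilde f$ be the restrictions of $\Psi$ and $\Psi_{w^*}$ to this interval. Their derivatives are nondecreasing with values in $[0,a_k]$. Integration by parts gives

$$\int(f'-\tilde f')^2=\big[(f-\tilde f)(f'-\tilde f')\big]-\int(f-\tilde f)\,d(f'-\tilde f')\le\frac{4Aa_k}N .$$

Divide by $\sigma a_k$, sum over $k$, and use $\zeta_{tk}\le1$. The result is the bound $4KA/(\sigma N)=A/T$.

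It remains to bound $B$. There are at most $(KN)^d(N+1)\le(J/2)^d$ atoms with $|\alpha|=d$, so $w_0$ has mass at most $A$. An atom $\alpha$ in the support of $(w^*)^\tau$ satisfies $\alpha^\tau=\alpha$. Its weight is therefore at least $AJ^{-|\alpha|}$ under $w_0^\tau$, and it is at most $A$ under $(w^*)^\tau$. Hence

$$\sum_\alpha\mathrm{kl}\big((w^*)^\tau_\alpha,(w_0)^\tau_\alpha\big)\le A+\log J\sum_\alpha w^*_\alpha|\alpha^\tau| .$$

Since $\int_0^1|\alpha^\tau|\,d\tau=\sum_{k\ge1}\alpha_k$, integration gives $B(w^*,w_0)\le A(1+\log J)$. Finally, (4) with $\varphi=0$ gives $B(w^*,w_1)\le B(w^*,w_0)$. $\square$

**Lemma 6.3.** *For almost every $\zeta$ in the cube and all strictly positive $w,w'\in W$,*

$$B(w,w')\ge\tfrac12\|\nabla\Psi_w(\zeta)-\nabla\Psi_{w'}(\zeta)\|_\zeta^2 .$$

*Proof.* Say that $k$ *wins* $\alpha$ if $\alpha_k\zeta_k$ exceeds $\alpha_0$ and every other $\alpha_l\zeta_l$. For almost every $\zeta$, the derivative $\partial_k\psi_\alpha(\zeta)$ equals $\alpha_k$ if $k$ wins $\alpha$, and $0$ otherwise.

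Let $E_k^\tau$ be the set of atoms that $k$ wins with $\alpha_k\zeta_k\ge\tau$. These sets are disjoint for different $k$, and

$$\int_0^1w(E_k^\tau)\,d\tau=\zeta_k\,\partial_k\Psi_w(\zeta).$$

Passing from $\alpha$ to $\alpha^\tau$ only removes entries with $\alpha_l\zeta_l<\tau$. So $\alpha\in E_k^\tau$ exactly when $\alpha^\tau\in E_k^\tau$, and $w^\tau(E_k^\tau)=w(E_k^\tau)$. The same statements hold for $w'$.

We apply nonnegativity and subadditivity of $\mathrm{kl}$, and then Jensen's inequality and homogeneity:

$$B(w,w')\ge\sum_k\int_0^1\mathrm{kl}\big(w(E_k^\tau),w'(E_k^\tau)\big)\,d\tau\ge\sum_k\zeta_k\,\mathrm{kl}\big(\partial_k\Psi_w(\zeta),\partial_k\Psi_{w'}(\zeta)\big).$$

Both derivatives lie in $[0,a_k]$, so (1) finishes the proof. $\square$

**Lemma 6.4.** $\ \mathbb E\sum_t\|e_t\|_{\zeta_t}^2\le4(A\Lambda+TV)$.

*Proof.* Fix $t$ and drop the subscript $\zeta_t$. Put $g(w)=\nabla\Psi_w(\zeta_t)$, which is linear in $w$, and $e_t^*=g(w^*)-y_t$. By (4) and Lemma 6.3 respectively,

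$$\langle e_t,g(w_{t+1})-g(w^*)\rangle\le B(w^*,w_t)-B(w^*,w_{t+1})-B(w_{t+1},w_t),$$

$$\langle e_t,g(w_t)-g(w_{t+1})\rangle\le\tfrac12\|e_t\|^2+B(w_{t+1},w_t).$$

The left sides add up to $\langle e_t,e_t-e_t^*\rangle\ge\frac34\|e_t\|^2-\|e^*_t\|^2$. Therefore

$$\tfrac14\|e_t\|^2\le B(w^*,w_t)-B(w^*,w_{t+1})+\|e_t^*\|^2 .$$

The noise has mean zero given the past and $\zeta_t$, so Lemma 6.2 gives $\mathbb E\|e_t^*\|^2\le A/T+V$. Summing over $t$ yields the bound $4\big(A(2+\log J)+TV\big)$. $\square$

Put $\bar v_t=\mathbb E_t\,v(\zeta_t)$ and $\bar C_t=\mathbb E_t\,C(\zeta_t)$. Define the regret

$$R=\max_{\mu\in[0,1]^K}\sum_t\big(\langle\bar v_t,\mu_t-\mu\rangle+P(\mu_t)-P(\mu)\big).$$

**Lemma 6.5.** $\ \mathbb E R\le 2A/\eta+4\eta\,\mathbb E\sum_t\|e_t\|_{\zeta_t}^2$.

*Proof.* Let $\bar e_t=\mathbb E_te_t$, so that $\nabla\Phi_{w_t}(\mu_t)=\bar v_t+\bar e_t$. Replacing $\Phi_{w_t}$ by its linearization at $\mu_t$ does not change the optimality conditions of Step 1 at $\mu_t$. So (4) gives, for every $\mu$ in the cube,

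$$\eta\big(\langle\bar v_t+\bar e_t,\mu_t-\mu\rangle+P(\mu_t)-P(\mu)\big)\le D(\mu,z_t)-D(\mu,\mu_t).\tag{5}$$

Let $u_{tk}=\eta e_{tk}/a_k\le1/2$. Since $u/(1-u)\le u+2u^2$ for $u\le1/2$, and $\mu_t\le2\zeta_t$, Step 3 gives

$$\begin{aligned}D(\mu,z_{t+1})-D(\mu,\mu_t)&=\sum_ka_k\Big(\mu_k\log(1-u_{tk})+\frac{\mu_{tk}u_{tk}}{1-u_{tk}}\Big)\\&\le\sum_ka_k\mu_k\log(1-u_{tk})+\eta\langle e_t,\mu_t\rangle+4\eta^2\|e_t\|^2_{\zeta_t}.\end{aligned}\tag{6}$$

Define $Z_k=\sum_t\big(\log(1-u_{tk})+\mathbb E_tu_{tk}\big)$. The variable $\exp(Z_k)$ is a product of positive factors with conditional means $(1-\mathbb E_tu_{tk})\exp(\mathbb E_tu_{tk})\le1$. So $\mathbb E\exp(Z_k)\le1$. Also $\mu_kZ_k\le\exp(Z_k)$, and hence

$$\sum_{t,k}a_k\mu_k\log(1-u_{tk})\le\sum_ka_k\exp(Z_k)-\eta\sum_t\langle\bar e_t,\mu\rangle .$$

Now sum (5) over $t$ and telescope using (6), with $D(\mu,z_1)\le A$ and $D(\mu,z_{T+1})\ge0$. The terms $\langle\bar e_t,\mu\rangle$ cancel, and the resulting bound does not depend on $\mu$:

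$$R\le\frac{A+\sum_ka_k\exp(Z_k)}\eta+\sum_t\langle e_t-\bar e_t,\mu_t\rangle+4\eta\sum_t\|e_t\|^2_{\zeta_t}.$$

The middle sum has mean zero, because $\mu_t$ is fixed before $\xi_t$ is drawn. $\square$

*Proof of Theorem 5.1.* Let $\bar v$ and $\bar C$ be the averages of $\bar v_t$ and $\bar C_t$ over $t$. Put

$$U=\min_{\mu\in[0,1]^K}\{\langle\bar v,\mu\rangle+P(\mu)\}-\bar C .$$

Averaging (2) gives $\Psi(\mu)\ge\langle\bar v,\mu\rangle-\bar C$, so $U\le Q^*$.

Since $\|\zeta_t-\mu_t\|_\infty\le\sigma$, the equality in (2) gives

$$\Psi(\mu_t)\le\Psi(\zeta_t)+\sigma A\le\langle v(\zeta_t),\mu_t\rangle-C(\zeta_t)+2\sigma A .$$

Apply $\mathbb E_t$, add $P(\mu_t)$, and average over $t$. By convexity of $Q$,

$$Q(\hat\mu)-U\le(R+A)/T .$$

Write $M=A\Lambda+TV\ge8A$. Lemmas 6.4 and 6.5 give $\mathbb ER\le2A/\eta+16\eta M=4\sqrt{8AM}$. As $A\le\sqrt{AM/8}$, we obtain

$$\mathbb E[Q(\hat\mu)-U]\le\frac{12\sqrt{AM}}T\le\frac{12A\sqrt\Lambda}T+12\sqrt{\frac{AV}T}.\tag{7}$$

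This proves the first claim.

For the second, note that hard budgets give $U=\sum_k\min\{\bar v_k,m_k\}-\bar C$. By (3), the pair $(\bar{\mathbf x},\hat{\mathbf b})$ has spending $\bar v$. Its payment is at most $\bar C$ by Jensen's inequality, since payment is convex in the winning probability.

For each $k$ with $\bar v_k>m_k$, multiply the allocation of campaign $k$ by $m_k/\bar v_k$. The result is feasible, has revenue $\sum_k\min\{\bar v_k,m_k\}$, and pays at most $\bar C$. Hence $F(\hat{\mathbf b})\ge U$, and (7) proves the second claim. $\square$

## References

[1] A. Lobos, P. Grigas, Z. Wen and K.-c. Lee. Optimal bidding, allocation and budget spending for a demand side platform under many auction types. arXiv:1805.11645, 2018. Journal version in *Production and Operations Management*, 2025, doi:10.1177/10591478251356002. Our numbering follows the arXiv version.

[2] P. Grigas, A. Lobos, Z. Wen and K.-c. Lee. Profit maximization for online advertising demand-side platforms. arXiv:1706.01614, 2017.

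[3] S. Balseiro, H. Lu and V. Mirrokni. The best of many worlds: dual mirror descent for online allocation problems. *Operations Research*, 2023.

[4] R. Paes Leme and S. C.-w. Wong. Computing Walrasian equilibria: fast algorithms and structural properties. arXiv:1511.04032, 2015.

[5] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.

[6] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[7] B. Bullins, C. Guzmán, D. Martínez-Rubio and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

[8] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

[9] A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.

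[10] J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.

[11] J. Duchi, P. Bartlett and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 2012.

[12] R. Jiang, Q. Jin and A. Mokhtari. Online learning guided curvature approximation: a quasi-Newton method with global non-asymptotic superlinear convergence. *COLT*, 2023.

[13] S. Bubeck, M. Cohen, J. Lee, Y. T. Lee and A. Mądry. k-server via multiscale entropic regularization. *STOC*, 2018.

[14] G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NIPS*, 2015.

[15] R. Kinnear, R. Mazumdar and P. Marbach. Convexity in real-time bidding and related problems. *ACM Transactions on Economics and Computation*, 2024.

[16] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 1993.
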